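# Maximum likelihood can fail where Spreij's on-line algorithm converges: the exact growth threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counting process with intensity $p^T\phi_t$ is observed. There are $m\ge2$ unknown positive parameters, and the nonnegative regressors $\phi_t$ may depend on the past. Spreij derived an on-line algorithm as an approximation to maximum likelihood and proved its convergence under three conditions on $\phi$. Suppose that these hold and that $\Psi_t=1+\int_0^t|\phi_s|^2ds$ is eventually at least $G(t)$, for a given nondecreasing unbounded $G$. We show that maximum likelihood is consistent in all such models, at all parameter values, if and only if $G(t)\ge\exp(c\sqrt{\log t})$ for some $c>0$ and all large $t$. Below this threshold no fixed function of time and of the likelihood function (taken up to a constant factor) has this property, although the algorithm has it. For bounded regressors satisfying the three conditions, $\Psi_t/\log t\to\infty$ is sufficient, and $\Psi_t\ge A\log t$ is insufficient for every $A$.

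MATHEMATICS SUBJECT CLASSIFICATION: 60G55, 62F12, 62A01, 93E12.

KEY WORDS & PHRASES: counting process, feedback, maximum likelihood, likelihood principle, inconsistency.

## 1. Introduction

In reliability, biology and other fields where events are counted, the intensity of the events is often modelled as a linear combination of known functions of the past. The coefficients can be estimated off-line by maximum likelihood, for which asymptotic results are available under stationarity [10]. Recursive alternatives were developed by Spreij [14,15,16]. The algorithm of [14] is obtained heuristically from the likelihood, and it is then proved to converge almost surely under three conditions on the regressors.

One would expect this theorem to survive when the approximation is replaced by the exact maximizer. The aim of this paper is to show that it does not, and to find the growth condition that has to be added. We work with nonnegative regressors and at least two positive parameters. The condition is that the energy $\Psi_t$ of the regressors grows at least like $\exp(c\sqrt{\log t})$. For any smaller prescribed lower bound we construct a model in which the algorithm converges for every parameter. For a residual set of parameters, however, the maximum likelihood estimates accumulate at every point of an unbounded open set. Moreover, below the threshold every estimator that obeys the likelihood principle fails in some model at some parameter value.

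The closest earlier work concerns regression with feedback. Lai and Wei [8] proved that least squares is consistent if the design matrix satisfies $\log\lambda_{\max}=o(\lambda_{\min})$ and $\lambda_{\min}\to\infty$, and they showed by example that it can fail at the boundary. See [3] for generalized linear models. Our Lemma 4.2 is a counting process version of their sufficient condition, and Step 2 of our construction uses the feedback mechanism of their example. Lower bounds for the cost of feedback appear in [7,9]. These bounds apply to all estimators, whereas here a consistent estimator exists.

Robins and Ritov [13] showed that the likelihood principle can exclude uniform consistency in the presence of an infinite-dimensional nuisance parameter. Related high-dimensional examples, including one with stopping times, are in [11]. In our setting two parameters suffice, the log-likelihood is concave, and pointwise consistency is lost.

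Section 2 fixes the model and recalls the theorem of [14]. The example is constructed and explained in section 3. The main theorem is stated and proved in section 4, and section 5 discusses its scope.

## 2. Preliminary results

**2.1 The model.** Let $m\ge2$ and $\Theta=(0,\infty)^m$. We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_m$ for the standard basis. A *model* is a locally bounded process $\phi$ with values in $[0,\infty)^m$ that is a predictable functional of the path of a counting process $n$. For $p\in\Theta$, $P_p$ is the law under which $n$ has intensity $p^T\phi_t$, and we assume that $n$ does not explode. See [2] for background. Put

$$\Phi_t=\int_0^t\phi_s\,ds,\qquad V_t=\int_0^t\phi_s\phi_s^T\,ds,\qquad \Psi_t=1+\int_0^t|\phi_s|^2ds .$$

By the strong law for martingales, $n_t/p^T\Phi_t\to1$ a.s. on $\{|\Phi_t|\to\infty\}$.

**2.2 The algorithm.** A model is *admissible* if, $P_p$-a.s. for every $p\in\Theta$,

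(i) $\Psi_t\to\infty$,

(ii) $\int_0^\infty|\phi_t|^3\Psi_t^{-2}dt<\infty$,

(iii) $V_t/\Psi_t$ converges to a positive definite matrix $C$.

By Theorem 4.2 of [14], in an admissible model the solution of

$$d\hat p_t=R_t\phi_t(dn_t-\phi_t^T\hat p_t\,dt),\qquad dR_t=-R_t\phi_t\phi_t^TR_t\,dt,\qquad R_0>0, \tag{2.1}$$

satisfies $\hat p_t\to p$, $P_p$-a.s.

For a nondecreasing unbounded $G:[0,\infty)\to[1,\infty)$, let $\mathcal M(G)$ be the class of admissible models with $\Psi_t\ge G(t)$ for all large $t$. For $A>0$, let $\mathcal B(A)$ be the class of admissible models with $|\phi|\le1$ and $\Psi_t\ge A\log t$ for all large $t$. Both requirements are meant $P_p$-a.s. for every $p$.

**2.3 Likelihood estimators.** A *direction* is a nonzero vector of $[0,\infty)^m$, taken up to a positive factor. It is *rational* if it has a representative with rational coordinates. Let $\nu_t$ be the multiset of the directions of $\phi$ at the events in $[0,t]$. Up to a term free of $u$, the log-likelihood is the concave function

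$$\ell_t(u)=\sum_{v\in\nu_t}\log u^Tv-u^T\Phi_t,\qquad u\in\Theta. \tag{2.2}$$

An *ML estimate* is a maximizer of $\ell_t$ on $\Theta$.

A *likelihood estimator* has the form $T_t=T(t,\nu_t,\Phi_t)$, where the measurable function $T$ is the same for all models. This covers maximum likelihood, penalized likelihood and Bayes estimators, with penalties or priors that may depend on $t$. An estimator is *consistent at $p$* if it tends to $p$ in $P_p$-probability. It is *consistent on a class* if this holds at every $p\in\Theta$ in every model of the class.

For a finite multiset $\nu$ of directions and $q\in\Theta$, let $Q_{\nu,q}$ be the law of $\sum_{v\in\nu}E_v\,v/q^Tv$. Here each element of $\nu$, counted with multiplicity, has its own independent standard exponential variable $E_v$. The mean and covariance of this law are

$$\mu_\nu(q)=\sum_{v\in\nu}\frac{v}{q^Tv},\qquad H_\nu(q)=\sum_{v\in\nu}\frac{vv^T}{(q^Tv)^2}. \tag{2.3}$$

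Distances between laws are total variation distances, that is, suprema over events.

## 3. Derivation of the example

Two cases are treated together.

*Case I.* $\mathcal M=\mathcal M(G)$, where $\liminf_{t\to\infty}\log G(t)/\sqrt{\log t}=0$. In this case we put $A=0$.

*Case II.* $\mathcal M=\mathcal B(A)$, where $A>0$.

We give the construction first and explain it afterwards.

**3.1 A deterministic skeleton.** We choose times $0=t_0<s_1<t_1<s_2<\cdots$, with $t_1\ge e^{12}$, and a deterministic regressor $f$. It vanishes on the *quiet* intervals $(s_j,t_j]$ and is nonzero on the *loud* intervals $(t_{j-1},s_j]$. Write

$$\Psi^f_t=1+\int_0^t|f_s|^2ds,\qquad F_j=\int_0^{s_j}|f_s|\,ds .$$

While $k<\Psi^f_t\le k+1$, the vector $f_t$ is a multiple of $e_i$, where $i\equiv k \pmod m$. Once $\Psi^f_t\to\infty$, this gives (iii) with $C=\mathrm{Id}/m$. It remains to specify $|f|$ and $s_j$ for a given large $t_j$.

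In Case I put $u_j=\log G(t_j+2)$ and let

$$|f_t|=(\Psi^f_t)^{3/4}+2^{-j}u_j^{-1}\Psi^f_t$$

from $t_{j-1}$ until the time $s_j$ at which $\Psi^f$ reaches $G(t_j+2)$. Substituting $d\Psi^f=|f|^2dt$, we find

$$s_j-t_{j-1}<\int_1^\infty x^{-3/2}dx=2,\qquad F_j-F_{j-1}\le2^ju_j^2,$$

$$\int_0^\infty|f_t|^3(\Psi_t^f)^{-2}dt\le\int_1^\infty x^{-5/4}dx+\sum_j2^{-j}<\infty .$$

For $t_{j-1}+2\le t\le t_j+2$ we have $\Psi^f_t\ge G(t_j+2)\ge G(t)$. By the assumption on $G$, there are arbitrarily large choices of $t_j$ with $F_{j-1}+2^ju_j^2\le j^{-1}\log t_j$.

In Case II let $|f_t|=1$ from $t_{j-1}$ until $\Psi^f$ reaches $1+A\log(1+t_j)$. Then (ii) holds, $F_j=A\log(1+t_j)$, and $\Psi^f_t\ge A\log t$ on $(t_{j-1},t_j]$ as soon as $t_{j-1}\ge A$.

In both cases we can therefore choose the $t_j$ inductively so that $f\in\mathcal M$ and

$$F_j=(A+o(1))\log t_j,\qquad j^2+t_{j-1}=o(\log t_j),\qquad s_j=o(t_j). \tag{3.1}$$

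A *completion* is a model that equals $f$ on the loud intervals and satisfies $|\phi_t|\le(1+t)^{-2/3}$ on the quiet ones. The quiet intervals contribute at most $3$ to $\int|\phi|^2$ and at most $1$ to $\int|\phi|^3$. Hence **every completion belongs to $\mathcal M$**, and it satisfies (i)–(iii) on every path.

**3.2 Draws.** To *draw an event in direction $v$* means to set $\phi_t=(1+t)^{-2/3}v/|v|$ until the next event. On the $j$-th quiet interval we make a finite sequence of draws and then set $\phi=0$ until $t_j$. A sequence that is unfinished at $t_j$ is cut off.

Suppose there were no cut-off. Under $P_q$, a draw in direction $v$ would then increase $\Phi$ by $Ev/q^Tv$, with $E$ standard exponential and independent of the past. It would increase $\int|\phi|$ by at most $E/\min_iq_i$. Since $\int_{s_j}^{t_j}(1+t)^{-2/3}dt\sim3t_j^{1/3}$, Markov's inequality gives, for any rule that makes at most $t_j^{1/4}$ draws,

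$$P_q(\text{cut-off at }t_j)=O(t_j^{-1/12}). \tag{3.2}$$

This is uniform in the rule and for $q$ in compact subsets of $\Theta$.

**3.3 The model $\phi^*$.** A *label* is a triple $(p,r,\delta)$ of rational points $p,r\in\Theta$ and a rational $\delta\in(0,1/30]$ with two properties. First, $r-p$ has both a positive and a negative coordinate. Second,

$$\kappa\rho^2<\delta^3,\qquad\text{where }\ \kappa=12A(|p|+4m|r|),\quad \rho=\frac{2|r-p|}{\min_i\min(p_i,r_i)}. \tag{3.3}$$

Condition (3.3) is void in Case I. In Case II it holds when $r$ is close enough to $p$.

The hyperplane $(r-p)^\perp$ meets $\Theta$. So for each label we can fix a rational basis $a_1,\dots,a_{m-1}\in\Theta$ of this hyperplane, and a rational vector $b$, with

$$p^Ta_l=1,\qquad p^Tb=0,\qquad (r-p)^Tb=1 .$$

Assign a label to every $j$, using each label infinitely often, and fix an enumeration of the rational directions. The completion $\phi^*$ acts as follows on the $j$-th quiet interval. Let $(p,r,\delta)$ be the label of $j$, and put $K=\lfloor(\log t_j)/12\rfloor$ and $N=16^K$.

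*Step 1.* Draw $j$ events in each of the first $j$ rational directions, and $\lceil4|r|F_j\rceil$ further events in each of the directions $e_1,\dots,e_m$.

*Step 2.* Make $N$ draws, numbered $i=1,\dots,N$, in consecutive blocks $k=K+1,\dots,2K$. Block $k$ ends with draw number $4^k$ and uses the direction $v_i=a_1+z_kb$. Write the increment of $\Phi$ during draw $i$ as $(1-\xi_i)v_i$. The $z_k$ are defined by

$$z_{K+1}=0,\qquad z_{k+1}=z_k-\delta2^{-k}\operatorname{sgn}W_k,\qquad W_k=\sum_{i\le4^k}\xi_i . \tag{3.4}$$

*Step 3.* Let $(\nu',x)$ be the current value of $(\nu_t,\Phi_t)$, and put

$$z=z_{2K+1},\qquad q=r-zp,\qquad D=(q-p)^T(\mu_{\nu'}(q)-x). \tag{3.5}$$

If $\delta K/2\le D\le\delta K$, draw

$$M=\Big\lfloor\frac{(N-1)D}{2(m-1)}\Big\rfloor$$

events in each of the $2(m-1)$ directions $\bar a_l\pm\eta b$, where $\bar a_l=a_l+zb$ and $\eta=4^{-K}=N^{-1/2}$. Otherwise draw nothing.

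The procedure is abandoned if Step 2 or 3 calls for a vector outside $\Theta$. Since $|z_k|\le\delta2^{-K}$, this can happen for only finitely many $j$ with a given label. All directions used are rational. All decisions depend only on the label and the observed past, so $\phi^*$ is a model. Its laws are denoted by $P^*_p$.

**3.4.** The following explanation is not part of the proof. Algorithm (2.1) weights an event by $|\phi|$, so it hardly notices the quiet intervals. The likelihood (2.2) records only the direction of an event. Under the true parameter $p$, the loud intervals supply only a small multiple of $\log t_j$ units of log-likelihood against $r$.

Each block of Step 2 tilts the likelihood towards $r$ by an amount of order $\delta$, at a cost of order $\delta^2$. There are about $(\log t_j)/12$ blocks, so the tilt outweighs the loud intervals. Step 3 adds just enough data to centre the likelihood at $q$, and its fresh noise hides the effect of the feedback. The resulting likelihood function looks like one obtained under $q$ by drawing prescribed numbers of events. Step 1 leaves room for the past of that second experiment.

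## 4. Convergence and divergence proofs

We start with three lemmas. The first two concern

$$X_t=\int_0^t|\phi_s|\,ds,\qquad I_t=\int_0^t\frac{\phi_s\phi_s^T}{|\phi_s|}\,ds\qquad(0/0=0).$$

Note that $\operatorname{tr}I_t=X_t$.

**4.1 Lemma.** *On a path satisfying (i)–(iii), $\lambda_{\min}(I_t)/(\log\Psi_t)^2\to\infty$.*

*Proof.* Let $c=\lambda_{\min}(C)/2$, and take $s$ so large that $V_t\ge c\Psi_t\,\mathrm{Id}$ for $t\ge s$. For a unit vector $a$, integration by parts gives

$$\int_s^t\frac{(a^T\phi_u)^2}{\Psi_u}du=\Big[\frac{a^TV_ua}{\Psi_u}\Big]_s^t+\int_s^t\frac{a^TV_ua}{\Psi_u^2}\,d\Psi_u\ge c\log\frac{\Psi_t}{\Psi_s}-1 .$$

By the Cauchy–Schwarz inequality, the square of the left side is at most $a^TI_ta\int_s^\infty|\phi_u|^3\Psi_u^{-2}du$. Hence

$$\liminf_{t\to\infty}\frac{\lambda_{\min}(I_t)}{(\log\Psi_t)^2}\ge c^2\Big(\int_s^\infty|\phi_u|^3\Psi_u^{-2}du\Big)^{-1}.$$

Let $s\to\infty$ and use (ii). ∎

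**4.2 Lemma.** *In any model, $P_p$-a.s. on the event where $X_t\to\infty$ and $\lambda_{\min}(I_t)/\log X_t\to\infty$, ML estimates exist for large $t$ and converge to $p$.*

*Proof.* We use the method of mixtures [12]. Let $B\subset\Theta$ be a closed ball with centre $p$ and radius $\varepsilon$. For $u\in B$ define $Z_t(u)$ by

$$2\log Z_t(u)=\ell_t(u)-\ell_t(p)+\int_0^t\Big(\sqrt{u^T\phi_s}-\sqrt{p^T\phi_s}\Big)^2ds. \tag{4.1}$$

Then $Z(u)$ is the stochastic exponential of $\int(\sqrt{u^T\phi/p^T\phi}-1)(dn-p^T\phi\,ds)$. So $\int_BZ_t(u)\,du$ is a nonnegative supermartingale, and it is a.s. bounded.

On $B$, the function $\log Z_t$ has a Lipschitz constant $O(n_t+X_t)$, which is $O(X_t)$ by the strong law. Integrate $Z_t$ over the part of $B$ within distance $1/X_t$ of its maximizer. This gives

$$\sup_B\log Z_t\le m\log X_t+O(1).$$

On $\partial B$, the integral in (4.1) is at least $c\varepsilon^2\lambda_{\min}(I_t)$ for some $c>0$. Therefore

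$$\sup_{\partial B}\ell_t-\ell_t(p)\le2m\log X_t-c\varepsilon^2\lambda_{\min}(I_t)+O(1)\to-\infty .$$

By concavity, for large $t$ maximizers exist and all of them lie in $B$. Let $\varepsilon$ run through a null sequence. ∎

**4.3 Lemma.** *Fix a label $(p,r,\delta)$ and let $j\to\infty$ through the indices that carry it. For large $j$, the law of $(\nu_{t_j},\Phi_{t_j})$ under $P_p^*$ is within $2\sqrt\delta$ of the law of a pair $(\nu,\Phi)$ generated as follows: $(\nu,q)$ is chosen at random from a countable set $\mathcal P_j$, and then $\Phi$ is sampled from $Q_{\nu,q}$. Uniformly on $\mathcal P_j$,*

*(a) $q\to r$,*

*(b) $\nu$ has at most $t_j^{1/4}$ elements, all rational, and it contains the multiset drawn in Step 1,*

*(c) $H_\nu(q)\ge c\log t_j\cdot\mathrm{Id}$ for some constant $c>0$.*

*Proof.* Constants may depend on $m$, $A$ and the label. Since $N\le t_j^{0.24}$, Steps 1–3 make at most $t_j^{1/4}$ draws for large $j$. By (3.2) we may ignore the cut-off, at a cost $o(1)$. As $p^Tv_i=1$, the variables $1-\xi_i$ are then independent and standard exponential.

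For a direction $v$ put $y(v)=(q-p)^Tv/p^Tv$. Since $|q-r|\le\delta2^{-K}|p|$, for large $j$ every direction satisfies

$$|y|\le\rho,\qquad\Big|\frac y{1+y}\Big|=\frac{|(q-p)^Tv|}{q^Tv}\le\rho. \tag{4.2}$$

In block $k$ of Step 2 we have $y(v_i)=z_k-z$, which is at most $2\delta2^{-k}$ in absolute value. Thus

$$\sum_{i\le N}y(v_i)^2\le4\delta^2K,\qquad\sum_{i\le N}|y(v_i)|\le4\delta\sqrt N. \tag{4.3}$$

Summation by parts and (3.4) give

$$\sum_{i\le N}y(v_i)\xi_i=\sum_{k=K+1}^{2K}(z_k-z_{k+1})W_k=\delta L,\qquad L:=\sum_{k=K+1}^{2K}2^{-k}|W_k|. \tag{4.4}$$

*A good event.* Call the events from time $0$ to the end of Step 1 *old*, and let $n^o$ be their number. By (3.1),

$$E n^o\le|p|(F_j+t_{j-1})+j^2+m(4|r|F_j+1)=(\kappa+o(1))K .$$

Let $S$ be the value at the end of Step 1 of the martingale

$$\mu_{\nu_t}(p)-\Phi_t=\int_0^t\frac{\phi_s}{p^T\phi_s}(dn_s-p^T\phi_s\,ds).$$

Its integrand is bounded, so $E|S|^2=O(En^o)=O(K)$.

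By the central limit theorem and uniform integrability, $EL/K\to\sqrt{2/\pi}$. For $k<l$, the variable $|W_l|$ differs by at most $|W_k|$ from $|W_l-W_k|$, which is independent of $W_k$. Hence

$$|\operatorname{cov}(2^{-k}|W_k|,\,2^{-l}|W_l|)|\le2^{k-l},$$

and so $\operatorname{var}L\le3K$.

Let $\Omega_j$ be the event, determined at the end of Step 2, on which

$$\rho^2n^o\le\delta^2K,\qquad|S|\le K^{3/4},\qquad|W_{2K}|\le K^{1/4}\sqrt N,\qquad\tfrac34K\le L\le\tfrac9{10}K .$$

By (3.3) and the inequalities of Markov and Chebyshev, its probability is at least $1-\delta-o(1)$. From now on we condition on the past at the end of Step 2. All estimates are uniform on $\Omega_j$.

By (4.2) and (4.3), for large $j$,

$$\sum_{v\in\nu'}\frac{y^2}{1+y}\le6\delta^2K,\qquad\sum_{v\in\nu'}\frac{y^2}{(1+y)^2}\le6\delta^2K. \tag{4.5}$$

We also have

$$\mu_{\nu'}(p)-x=S+\sum_{i\le N}\xi_iv_i. \tag{4.6}$$

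Together with (4.4) this yields

$$D=(q-p)^TS+\delta L-\sum_{v\in\nu'}\frac{y^2}{1+y}.$$

Since $6\delta\le1/5$, it follows that $\delta K/2\le D\le\delta K$ for large $j$. So Step 3 is carried out, and $M$ is of exact order $KN$. Let $\beta$ be the multiset drawn in Step 3, and let $\nu=\nu'+\beta$.

*Comparison of the two laws.* The conditional law of $\Phi_{t_j}$ is that of $x+Y$, whereas $Q_{\nu,q}$ is the law of $\tilde x+\tilde Y$. Here $\tilde x\sim Q_{\nu',q}$ is independent of $\tilde Y$, and

$$Y=\sum_{l,\pm}\Gamma_{l\pm}(\bar a_l\pm\eta b),\qquad\tilde Y=\sum_{l,\pm}\frac{\Gamma_{l\pm}}{1\pm\eta}(\bar a_l\pm\eta b),$$

with independent gamma variables $\Gamma_{l\pm}$ of shape $M$ and scale $1$.

By Stirling's formula and Scheffé's lemma, $(\Gamma_{l\pm}-M)/\sqrt M$ converges to $\mathcal N(0,1)$ in total variation. Since $\eta\to0$, both $Y-EY$ and $\tilde Y-E\tilde Y$ are therefore within $o(1)$ of $\mathcal N(0,\Sigma)$, where

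$$\Sigma=2M\sum_l\bar a_l\bar a_l^T+\sigma^2bb^T,\qquad\sigma^2=\frac{2(m-1)M}N=(1+o(1))D .$$

Expand a vector $w$ in the basis $\bar a_1,\dots,\bar a_{m-1},b$. The coefficient of $b$ is $(q-p)^Tw$. The other coefficients form a vector $\alpha(w)$, and the linear map $\alpha$ does not depend on $z$. So

$$\|w\|_*^2:=w^T\Sigma^{-1}w=\frac{|\alpha(w)|^2}{2M}+\frac{((q-p)^Tw)^2}{\sigma^2}.$$

The distance between $\mathcal N(w,\Sigma)$ and $\mathcal N(0,\Sigma)$ is at most $\|w\|_*/2$. Conditioning on $\tilde x$, we see that the distance between the laws of $x+Y$ and $\tilde x+\tilde Y$ is at most

$$\tfrac12E\|\tilde x-E\tilde x\|_*+\tfrac12\|d\|_*+o(1),\qquad d=\mu_{\nu'}(q)-x+\mu_\beta(q)-\mu_\beta(p). \tag{4.7}$$

The multiset $\nu'$ has $O(N)$ elements, so (4.5) gives

$$E\|\tilde x-E\tilde x\|_*^2=\sum_{v\in\nu'}\Big\|\frac v{q^Tv}\Big\|_*^2\le O(N/M)+\frac{6\delta^2K}{\sigma^2}\le12\delta+o(1).$$

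To estimate $d$, we compute

$$\mu_\beta(q)-\mu_\beta(p)=\frac{2M}{N-1}\sum_l(\bar a_l-b). \tag{4.8}$$

By the choice of $M$,

$$(q-p)^Td=D-\frac{2(m-1)M}{N-1}=O(1/N).$$

There are three contributions to $\alpha(d)$:

- The vector (4.6) contributes $\alpha(S)+(W_{2K},0,\dots,0)=O(K^{1/4}\sqrt N)$.
- The difference $\mu_{\nu'}(q)-\mu_{\nu'}(p)$ is $O(\sum_{\nu'}|y|)=O(K+\sqrt N)$, by (4.3).
- The vector (4.8) is $O(K)$.

Hence $\|d\|_*^2=O(K^{-1/2})$, and (4.7) is at most $\sqrt{3\delta}+o(1)$.

Let $\mathcal P_j$ be the set of values of $(\nu,q)$ on $\Omega_j$, with the conditional law given $\Omega_j$. The total error is at most $\sqrt{3\delta}+\delta+o(1)$, which is eventually less than $2\sqrt\delta$ because $\delta\le1/30$. Properties (a) and (b) hold by construction, since $\nu$ has $O(KN)$ elements. Finally, $H_\nu(q)\ge H_\beta(q)\ge\Sigma/4$. This gives (c), because $\bar a_l\to a_l$ and both $M$ and $\sigma^2$ are at least a constant times $K$. ∎

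**4.4.** We can now prove the main result.

**Theorem.** *Let $m\ge2$, with models and parameters as in 2.1.*

*(a) In an admissible model, ML estimates exist for large $t$ and converge to $p$, $P_p$-a.s. on each of the events*

$$\Big\{\liminf_{t\to\infty}\frac{\log\Psi_t}{\sqrt{\log t}}>0\Big\},\qquad\Big\{\sup_t|\phi_t|<\infty,\ \frac{\Psi_t}{\log t}\to\infty\Big\}.$$

*(b) Let $\mathcal M=\mathcal M(G)$ with $\liminf\log G(t)/\sqrt{\log t}=0$, or let $\mathcal M=\mathcal B(A)$ with $A>0$. In the model $\phi^*\in\mathcal M$, maximum likelihood is inconsistent at every rational $p$. Moreover, no likelihood estimator is consistent on $\mathcal M$.*

*(c) In the first case of (b), there is a residual set $\Theta^*\subset\Theta$, containing all rational points, with the following property. For $p\in\Theta^*$, $P_p^*$-a.s., the set of limit points in $\Theta$ of ML estimates as $t\to\infty$ is exactly*

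$$\{r\in\Theta:\ \min_i(r_i-p_i)\le0\le\max_i(r_i-p_i)\}. \tag{4.9}$$

*In particular, the following are equivalent for nondecreasing unbounded $G$:*

1. *maximum likelihood converges a.s. to the true parameter throughout $\mathcal M(G)$;*
2. *some likelihood estimator is consistent on $\mathcal M(G)$;*
3. $\liminf_{t\to\infty}\log G(t)/\sqrt{\log t}>0$.

*Proof of (a).* Lemma 4.1 gives $X_t\to\infty$, and the Cauchy–Schwarz inequality gives $X_t^2\le t\Psi_t$. On the first event, $\log X_t=O((\log\Psi_t)^2)$, which is $o(\lambda_{\min}(I_t))$ by Lemma 4.1. On the second event, $\log X_t=O(\log t)$ and $I_t\ge V_t/\sup|\phi|$, so (iii) gives the same conclusion. Apply Lemma 4.2.

*Proof of (b) for maximum likelihood.* Fix a label $(p,r,\delta)$ and $0<\varepsilon<\frac12\min_ir_i$. Take $(\nu,q)\in\mathcal P_j$ and $\Phi\sim Q_{\nu,q}$. Let $\ell$ be the function (2.2) formed from $(\nu,\Phi)$, and write $H=H_\nu(q)$.

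The gradient $g=\nabla\ell(q)=\mu_\nu(q)-\Phi$ satisfies $E\,g^TH^{-1}g=m$. For large $j$, the Hessian of $\ell$ is at most $-H/4$ on the ball $|u-q|\le\varepsilon$. So on this ball, with $\|w\|_H^2=w^THw$,

$$\ell(u)-\ell(q)\le\|u-q\|_H\,(g^TH^{-1}g)^{1/2}-\tfrac18\|u-q\|_H^2 .$$

By Lemma 4.3(c), there is $c'>0$ such that the right side is at most $-c'\log t_j$ on the whole boundary sphere, with probability tending to one uniformly on $\mathcal P_j$. By concavity, the bound on $\ell(u)-\ell(q)$ extends to all $u\in\Theta$ outside the ball. Also $\ell$ is strictly concave. Lemma 4.3 now gives, along the indices with this label,

$$\liminf_jP_p^*\Big(\ell_{t_j}\text{ has a unique maximizer and }\sup_{|u-r|\ge2\varepsilon}\ell_{t_j}(u)\le\max\ell_{t_j}-c'\log t_j\Big)\ge1-2\sqrt\delta. \tag{4.10}$$

Every rational $p$ occurs in some label, and $1-2\sqrt\delta>1/2$. Taking $3\varepsilon<|r-p|$ proves inconsistency at $p$.

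*Proof of (b) for general likelihood estimators.* We combine a category argument, a tool used for Bayes estimates in [6], with the idea of a locking sequence from [1].

Let $\mathcal S$ be the countable discrete space of finite multisets of rational directions. For $\omega\in\mathcal S^{\mathbb N}$ define a completion $\phi^\omega$, with laws $P^\omega_q$, as follows. On the $j$-th quiet interval, take the directions of $\omega_j$ in the order of the enumeration. In each of them, draw until the number of events in that direction since time $0$ is at least its multiplicity in $\omega_j$.

Suppose that $T$ is consistent in every $\phi^\omega$ at every parameter. We show that it is inconsistent in $\phi^*$ at any given rational $p$.

Put $\delta=1/30$. Choose an open ball $U\subset\Theta$ and $\varepsilon>0$ such that $(p,r,\delta)$ is a label for every rational $r\in U$, and $|r-p|>3\varepsilon$ on $U$. The probability $P^\omega_q(|T_{t_j}-q|>\varepsilon)$ depends on $\omega$ only through $\omega_1,\dots,\omega_j$. It is lower semicontinuous in $q$, by Fatou's lemma and the continuity of the likelihood. Hence the sets

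$$\{(\omega,q):\ P^\omega_q(|T_{t_j}-q|>\varepsilon)\le\tfrac1{10}\ \text{ for all }j>k\},\qquad k=1,2,\dots,$$

are closed in the completely metrizable space $\mathcal S^{\mathbb N}\times U$, and they cover it. By Baire's theorem there are $k$, a prefix $\omega_1,\dots,\omega_k$ and a nonempty open $U'\subset U$ such that

$$P^\omega_q(|T_{t_j}-q|>\varepsilon)\le\tfrac1{10} \tag{4.11}$$

for all $j>k$, all $q\in U'$ and all $\omega$ with this prefix.

Choose a rational $r\in U'$, and let $j$ be large with label $(p,r,\delta)$. Take $(\nu,q)\in\mathcal P_j$, so that $q\in U'$. Extend the prefix by $\omega_j=\nu$, with all other new entries empty. We claim that under $P^\omega_q$ the law of $(\nu_{t_j},\Phi_{t_j})$ is within $o(1)$ of that of $(\nu,\Phi)$ with $\Phi\sim Q_{\nu,q}$, uniformly on $\mathcal P_j$.

Represent the finitely many directions involved by unit vectors $v$. Let $X^v_t$ be the integral of $|\phi^\omega|$ over the times up to $t$ at which the direction is $v$. Then $\Phi_t=\sum_vX_t^v\,v$. By the random time change representation [5, Ch. 6], we may realize the number of events in direction $v$ as $\Pi_v(X^v_t)$, with independent Poisson processes $\Pi_v$ of rates $q^Tv$.

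Before $s_j$, only $e_1,\dots,e_m$ and the directions of the prefix are used. The quiet intervals produce at most $k_0$ events, where $k_0$ is the total size of the prefix. The loud intervals produce a Poisson number of events, all in coordinate directions, with mean at most $|q|F_j\le2|r|F_j$.

By Lemma 4.3(b), for large $j$ each direction of the prefix has multiplicity at least $j$ in $\nu$, and each $e_i$ has multiplicity at least $j+4|r|F_j$. By Chebyshev's inequality, with probability at least $1-1/(j-k_0)$, every direction used before $s_j$ has had fewer events than its multiplicity in $\nu$. By (3.2), the remaining draws finish in time with probability $1-o(1)$.

When both things happen, $\nu_{t_j}=\nu$, and $X^v_{t_j}$ is the arrival time of $\Pi_v$ whose index is the multiplicity of $v$ in $\nu$. The sum over $v$ of these arrival times multiplied by $v$ has law $Q_{\nu,q}$. This proves the claim.

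The claim and (4.11) give, uniformly on $\mathcal P_j$,

$$Q_{\nu,q}\{x:\ |T(t_j,\nu,x)-q|>\varepsilon\}\le\tfrac1{10}+o(1).$$

By Lemma 4.3, for large $j$ with this label,

$$P_p^*(|T_{t_j}-r|\le2\varepsilon)\ge1-\tfrac1{10}-\tfrac2{\sqrt{30}}-o(1)>\tfrac12 .$$

Since $|r-p|>3\varepsilon$, the estimator $T$ is inconsistent at $p$ in $\phi^*$.

*Proof of (c).* Let $U$ range over a countable base of open balls of $\Theta$. Let $\Theta_U$ be the open set of those $p$ for which $r-p$ has coordinates of both signs for some $r\in U$. Let $O_{U,k}$ be the set of those $p$ for which

$$P^*_p(\ell_{t_j}\text{ has a unique maximizer, and it lies in }U)>1-1/k\quad\text{for some }j\ge k .$$

This set is open, by Fatou's lemma. In Case I condition (3.3) is void, so $\delta$ in (4.10) can be taken arbitrarily small. Hence $O_{U,k}$ contains every rational point of $\Theta_U$. The sets $\Theta_U\setminus O_{U,k}$ are therefore nowhere dense and contain no rational point. Let $\Theta^*$ be the complement of their union.

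If $p\in\Theta^*\cap\Theta_U$, then the probabilities displayed above have upper limit one. So $P_p^*$-a.s. the ML estimate at $t_j$ lies in $U$ for infinitely many $j$. Thus for $p\in\Theta^*$, a.s., every $r$ for which $r-p$ has coordinates of both signs is a limit point. The closure in $\Theta$ of the set of these $r$ is (4.9).

Conversely, an ML estimate $\bar p_t$ satisfies $\bar p_t^T\nabla\ell_t(\bar p_t)=0$, that is, $\bar p_t^T\Phi_t=n_t$. By Lemma 4.1, $|\Phi_t|\to\infty$, so the strong law gives $\bar p_t^T\Phi_t/p^T\Phi_t\to1$. Since $\Phi_t\ge0$, a limit point cannot be larger than $p$ in all coordinates, or smaller in all coordinates. ∎

**4.5 Example.** Let $G(t)=\exp((\log t)^\gamma)$ for $t\ge1$, with $\gamma>0$. Algorithm (2.1) converges throughout $\mathcal M(G)$ for every $\gamma$. Maximum likelihood does so exactly when $\gamma\ge1/2$. For $\gamma<1/2$, $m=2$ and $p=(1,1)$, the algorithm converges to $(1,1)$ in the model $\phi^*$. On the same paths the ML estimates accumulate at every $r\in\Theta$ with $(r_1-1)(r_2-1)\le0$.

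## 5. Remarks

**5.1** By (4.10), no $\Theta$-valued estimator that maximizes $\ell_t$ to within $o(\log t)$ is consistent in $\phi^*$ at a rational $p$, even if it is designed for this model. So under (i)–(iii) alone, $\hat p_t$ need not be an approximate maximizer of the likelihood in this sense.

**5.2** Remark 5.2 of [14] suggests a connection between (iii) and the positivity of

$$\lim_{t\to\infty}\frac1{p^T\Phi_t}\int_0^t\frac{\phi_s\phi_s^T}{p^T\phi_s}\,ds .$$

In an admissible model, positivity of this limit implies the hypothesis of Lemma 4.2. It therefore fails a.s. in the situation of Theorem 4.4(c), although (i)–(iii) hold on every path. Lemma 4.1 gives the weaker bound on the information that does follow from (i)–(iii).

**5.3** The quantifiers in the last assertion of Theorem 4.4(b) matter in two ways.

First, no single admissible model defeats all likelihood estimators. In a fixed model $(\nu_t,\Phi_t)$ is sufficient, so the coordinatewise conditional median of $\hat p_t$ given $(\nu_t,\Phi_t)$ is an estimator. In each coordinate its error probabilities are at most twice those of $\hat p_t$, so it is consistent in that model.

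Second, the assertion concerns consistency at every parameter. In an admissible model $p=\lim\hat p_t$ is a function of the observations. Doob's theorem [4] then shows that the posterior from a prior with a positive density is consistent at Lebesgue almost every $p$. We do not claim that $\Theta^*$ has positive measure.

**5.4** The restriction $m\ge2$ is needed. For $m=1$ the ML estimate is $n_t/\Phi_t$. It converges in every admissible model, because $\Phi_t\to\infty$ by Lemma 4.1.
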